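# CONDITIONALLY UNBIASED PREDICTION AND THE SHARPEST CALIBRATED FORECAST FOR GAUSSIAN AND LOG-GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a Gaussian process with known nonsingular covariance and unknown drift coefficients, we find a necessary and sufficient condition for the existence of a conditionally unbiased predictor, and of a calibrated predictive distribution. Nonlinear and randomized procedures are allowed. When the condition holds, a single normal forecast is best among all calibrated forecasts, for every proper scoring rule and every value of the drift. At one site, the same condition governs every nonconstant monotone transformation of the process with finite moments, and it fails whenever the slope of regression of kriging is below $3/4$. For log-Gaussian processes we determine exactly when the mean of the best forecast is also best among all conditionally unbiased predictors under unweighted squared error, assuming that kriging does not reduce to the fitted drift.

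*Key Words and Phrases:* kriging, conditional bias, calibration, sharpness, proper scoring rules, log-Gaussian processes.

## 1. INTRODUCTION

Let $Z$ be a Gaussian process with known covariance function and mean

$$E[Z(t)]=\sum_{j=1}^p\beta_jB_j(t),$$

where the $B_j$ are given and $\beta$ is unknown. We observe the vector $X$ of values of $Z$ at $n$ sites and predict the vector $Y$ of values at $m$ other sites. Cox (2004) proved that universal kriging is best among all unbiased predictors, linear or not. For the log-Gaussian process $e^Z$ his result required a weighted loss. He ended by observing that one could keep the loss and change the meaning of unbiasedness instead.

Mining supplies a natural change. A block is mined or left according to its predicted grade, so the blocks predicted to have a given grade should have that grade on average:

$$E_\beta[Y\mid\hat Y]=\hat Y\qquad\text{for all }\beta .$$

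This is *conditional unbiasedness*, the concern of Krige (1951). Simple kriging has the property when $\beta$ is known, but it is generally lost once $\beta$ is estimated. The slope of the regression of $Y$ on the kriging predictor is the standard measure of the loss (Rivoirard, 1987; Deutsch, 2007), and corrections have been proposed (David, Marcotte and Soulié, 1984). We ask when any method at all can remove conditional bias, and which method is then best.

The same questions arise for a predictive distribution $F$. Call it *calibrated* if, for every $\beta$, the conditional law of $Y$ given $F$ is $F$. This is auto-calibration (Tsyplakov, 2013), required throughout the model. Gneiting, Balabdaoui and Raftery (2007) proposed that forecasters should maximize sharpness subject to calibration. With calibration in this sense, we solve that problem exactly in the universal kriging model.

Calibrated forecasts and conditionally unbiased predictors exist under one and the same explicit condition. When it holds there is a normal calibrated forecast $F_*=N(\hat Y_*,\Sigma_*)$, and our main result is that *every* calibrated forecast almost surely has $N(0,\Sigma_*)$ as a convolution factor. It follows that $F_*$ is best for all proper scoring rules at once. For $m=1$, and when kriging does not reduce to the fitted drift, $\hat Y_*$ is the kriging predictor with its residual term multiplied by an explicit number $\kappa\ge1/2$.

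For $m=1$ the existence condition is a lower bound on the slope of regression, and this bound is never less than $3/4$. Below it, no nonconstant monotone function of $Y$ with finite moments has a conditionally unbiased predictor. This includes lognormal grades and indicators of exceeding a cutoff.

Finally, suppose that $\kappa$ is defined. We show that the mean of $e^Y$ under $F_*$ is best among all conditionally unbiased predictors of $e^Y$, under ordinary squared error, if and only if

$$\kappa\in[\tfrac12,1]\cup\{2,\tfrac32,\tfrac43,\dots\}.$$

The interval corresponds to slopes of at most one, the usual case. For the remaining values of $\kappa$ we construct a better predictor, but we do not identify a best one.

The closest earlier results known to us concern linear predictors. Arjovsky et al. (2019) describe the linear predictors that are invariant across environments by quadratic equations, of which the equation for $\kappa$ is an instance. Wald et al. (2021) study linear predictors calibrated in several Gaussian environments. Rescaling the kriging residual is also familiar. Cressie (1993) does so to match the variance of $Y$, and Seo (2013) and Lee and Owen (2015) do so to improve the reverse regression, of the predictor on $Y$.

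Our matrix lemma is a variant of the theory of the equation $X+A^*X^{-1}A=Q$ (Engwerda, Ran and Rijkeboer, 1993). The passage from a refinement of forecasts to an ordering of scores follows DeGroot and Fienberg (1983). The new work lies in the convolution theorem and in the results for transformed processes.

Section 2 fixes the framework. Section 3 treats point prediction of $Y$ and Section 4 treats predictive distributions. Section 5 gives the result for monotone transformations, and Section 6 the result for log-Gaussian processes.

## 2. MATHEMATICAL FRAMEWORK

Let $X\in\mathbb R^n$ and $Y\in\mathbb R^m$ be jointly normal, with

$$E_\beta\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}\xi\\ \eta\end{bmatrix}\beta,\qquad \operatorname{Cov}\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}K_{XX}&K_{XY}\\K_{YX}&K_{YY}\end{bmatrix}. \tag{2.1}$$

Only $\beta\in\mathbb R^p$ is unknown. Throughout, the joint covariance matrix is nonsingular and $\xi$ has rank $p$. Put

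$$A=K_{YX}K_{XX}^{-1},\quad \lambda=\eta-A\xi,\quad M=\xi^TK_{XX}^{-1}\xi,\quad S=AK_{XY},\quad K_0=K_{YY}-S .$$

Then

$$Y=\lambda\beta+AX+\varepsilon, \tag{2.2}$$

where $\varepsilon\sim N(0,K_0)$ is independent of $X$. The universal kriging predictor is

$$\hat Y_0=\eta\hat\beta+R,\qquad \hat\beta=M^{-1}\xi^TK_{XX}^{-1}X,\qquad R=A(X-\xi\hat\beta).$$

The residual term $R$ is independent of $\hat\beta$, and $\operatorname{Cov}R=S-(\eta-\lambda)M^{-1}(\eta-\lambda)^T$.

A *predictor* is a measurable function of $X$ and of an auxiliary random variable, which has a fixed law and is independent of $(X,Y)$. A *forecast* is such a function whose values are probability measures on $\mathbb R^m$. A predictor $q$ of an integrable function $W$ of $Y$ is *conditionally unbiased* if $E_\beta[W\mid q]=q$ for all $\beta$. A forecast $F$ is *calibrated* if $\Pr_\beta(Y\in\cdot\mid F)=F$ for all $\beta$. The laws of $(X,Y)$ for different $\beta$ are equivalent, so "almost surely" is unambiguous.

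Write $\preceq$ for the nonnegative definite ordering and $*$ in a superscript for the conjugate transpose. The condition that governs our results is

$$(z\eta-\lambda)M^{-1}(z\eta-\lambda)^*\preceq S\qquad\text{for all complex }z\text{ with }|z|=1 . \tag{2.3}$$

When $m=1$, put

$$V=\eta M^{-1}\eta^T,\qquad c=\lambda M^{-1}\eta^T,\qquad s^2=\operatorname{Var}R .$$

Then

$$\operatorname{Var}(\eta\hat\beta)=V,\qquad \operatorname{Cov}(\eta\hat\beta,Y)=V-c,\qquad \operatorname{Cov}(R,Y)=s^2. \tag{2.4}$$

Condition (2.3) now reads $2c(1-\operatorname{Re}z)\le s^2$ for all $|z|=1$. It is therefore equivalent to its instance $z=-1$, namely

$$4c\le s^2 . \tag{2.5}$$

If $V+s^2>0$, the slope of the regression of $Y$ on $\hat Y_0$ is $1-c/(V+s^2)$, and (2.5) says that

$$\text{slope}\ \ge\ \frac34+\frac{V}{4(V+s^2)} .$$

Replacing $X$ by $K_{XX}^{-1/2}X$ changes none of $\lambda,M,S,\hat\beta,R$. In the proofs we therefore take $K_{XX}=I$. With $\Xi=[\,\xi\ \ A^T\,]$ we then have

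$$\Xi^T\Xi=\begin{bmatrix}M&(\eta-\lambda)^T\\ \eta-\lambda&S\end{bmatrix}. \tag{2.6}$$

When $m=1$ we write $a=A^T$.

## 3. BEST CONDITIONALLY UNBIASED PREDICTION FOR GAUSSIAN PROCESSES

We first settle existence and construct the predictor on which the later results rest.

**Theorem 3.1.** *The following are equivalent:*

*(i) a calibrated forecast exists;*

*(ii) a conditionally unbiased predictor of $Y$ exists;*

*(iii) condition (2.3) holds.*

*In that case there are a predictor $\hat Y_*$ and a matrix $\Sigma_*$ such that, for every $\beta$, the error $Y-\hat Y_*$ is $N(0,\Sigma_*)$ and is independent of $\hat Y_*$. Every conditionally unbiased predictor $\hat Y$ satisfies*

$$E_\beta\big[(Y-\hat Y)(Y-\hat Y)^T\big]\succeq\Sigma_*\qquad\text{for all }\beta. \tag{3.1}$$

*If $\operatorname{Cov}R$ is nonsingular, then $\hat Y_*=\eta\hat\beta+\kappa R$ for an $m\times m$ matrix $\kappa$, and equality in (3.1) at one $\beta$ forces $\hat Y=\hat Y_*$ almost surely.*

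**Proof.** Call a pair of symmetric matrices $(H,Q)$ *feasible* if

$$T(H,Q)=\begin{bmatrix}M-H&\eta^T\\ \eta&Q\end{bmatrix}\succeq0,\qquad \Xi^T\Xi-T(H,Q)=\begin{bmatrix}H&-\lambda^T\\-\lambda&S-Q\end{bmatrix}\succeq0. \tag{3.2}$$

The mean of a calibrated forecast is conditionally unbiased, so (i) implies (ii).

Let $\hat Y$ be conditionally unbiased. It is square integrable by Jensen's inequality. Fix $\beta$ and let $\Pi$ be the covariance matrix of $E_\beta[X\mid\hat Y]$, so that $0\preceq\Pi\preceq I$. By (2.2),

$$\hat Y-\eta\beta=A\big(E_\beta[X\mid\hat Y]-\xi\beta\big).$$

Hence $\operatorname{Cov}_\beta(\hat Y,X)=A\Pi$ and $\operatorname{Cov}_\beta\hat Y=A\Pi A^T$. Differentiating the identity $E_\beta\hat Y=\eta\beta$ gives $A\Pi\xi=\eta$. Thus $\Xi^T\Pi\Xi=T(H,Q)$ for a feasible pair with $Q=\operatorname{Cov}_\beta\hat Y$. By Lemma 3.2 below, (ii) implies (iii).

Assume (iii). Take $(H_*,Q_*)$ from the lemma and put $T_*=T(H_*,Q_*)$. With $\Xi^+$ the Moore–Penrose inverse, let $\Pi_*=(\Xi^+)^TT_*\Xi^+$. Since $0\preceq T_*\preceq\Xi^T\Xi$, we have $\Xi^T\Pi_*\Xi=T_*$ and $0\preceq\Pi_*\preceq\Xi\Xi^+\preceq I$. Define

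$$\hat Y_*=A\Pi_*X+\zeta,\qquad \Sigma_*=K_{YY}-Q_*,$$

where $\zeta\sim N(0,A(\Pi_*-\Pi_*^2)A^T)$ is the auxiliary variable. Then $E_\beta\hat Y_*=\eta\beta$ and $\operatorname{Cov}\hat Y_*=\operatorname{Cov}(Y,\hat Y_*)=Q_*$. Joint normality gives the stated properties of $Y-\hat Y_*$. In particular $N(\hat Y_*,\Sigma_*)$ is calibrated, which proves (i).

For conditionally unbiased $\hat Y$, the left side of (3.1) is $K_{YY}-\operatorname{Cov}_\beta\hat Y$. The lemma gives $\operatorname{Cov}_\beta\hat Y\preceq Q_*$, and (3.1) follows.

Now let $\operatorname{Cov}R$ be nonsingular. By (2.6), the projection $\Xi\Xi^+$ has rank $m+p$. By the lemma, $\Pi_*$ and $\Xi\Xi^+-\Pi_*$ have ranks at most $m$ and $p$. So every eigenvalue of $\Pi_*$ is $0$ or $1$, and $\zeta=0$. The predictor $\hat Y_*$ is then an unbiased linear function of $\Xi^TX$, or equivalently of $(\hat\beta,R)$, and so it has the stated form.

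Equality in (3.1) gives $\operatorname{Cov}_\beta(\hat Y,\Xi^TX)=[\,\eta\ \ Q_*\,]=\operatorname{Cov}(\hat Y_*,\Xi^TX)$. Therefore $\operatorname{Cov}_\beta(\hat Y,\hat Y_*)=Q_*$, and $\hat Y-\hat Y_*$ has zero mean and zero covariance. ∎

**Lemma 3.2.** *A feasible pair exists if and only if (2.3) holds. In that case, starting from $Q_0=S$, the recursion*

$$b^TH_jb=\min_\theta\{b^TMb+2\theta^T\eta b+\theta^TQ_j\theta\}, \tag{3.3}$$

$$\theta^TQ_{j+1}\theta=\min_b\{\theta^TS\theta-2\theta^T\lambda b+b^TH_jb\} \tag{3.4}$$

*defines decreasing sequences of nonnegative definite matrices. Their limits $(H_*,Q_*)$ are feasible, and $Q\preceq Q_*$ for every feasible $(H,Q)$. The matrices $T_*$ and $\Xi^T\Xi-T_*$ have ranks at most $m$ and $p$, respectively.*

**Proof.** Suppose that (3.2) holds and $|z|=1$. The first matrix stays nonnegative definite when its off-diagonal blocks are replaced by $z\eta$ and $\bar z\eta^T$. Adding the second matrix gives

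$$\begin{bmatrix}M&(z\eta-\lambda)^*\\ z\eta-\lambda&S\end{bmatrix}\succeq0,$$

which is equivalent to (2.3).

Conversely, assume (2.3). Applying Parseval's identity to $\sum b_kz^k$ and $\sum\theta_kz^k$ shows that

$$\sum_k\big\{b_k^TMb_k+\theta_k^TS\theta_k+2\theta_k^T\eta b_k-2\theta_{k+1}^T\lambda b_k\big\}\ge0$$

for all finitely supported real sequences. The recursion minimizes this form successively over $\theta_0,b_0,\theta_1,b_1,\dots$, with the terms beyond the retained variable set to zero. A partial minimum of a nonnegative quadratic form is attained, and is again such a form. Thus $H_j$ and $Q_j$ are well defined and nonnegative definite. Taking $b=0$ in (3.4) gives $Q_1\preceq Q_0$, and monotonicity follows by induction.

By (3.3), $T(H_j,Q_j)$ is nonnegative definite and has a null vector $(b,\theta)$ for every $b$. Its rank is therefore at most $m$. Likewise, by (3.4), $\Xi^T\Xi-T(H_j,Q_{j+1})$ is nonnegative definite of rank at most $p$. These properties pass to the limit.

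Finally let $(H,Q)$ be feasible, so that $Q\preceq Q_0$. If $Q\preceq Q_j$, the first inequality in (3.2) gives $H\preceq H_j$. The second then gives $Q\preceq Q_{j+1}$. ∎

**Corollary 3.3.** *Let $m=1$, $s>0$ and $4c\le s^2$. Then*

$$\hat Y_*=\eta\hat\beta+\kappa R,\qquad \kappa=\tfrac12\Big(1+\sqrt{1-4c/s^2}\Big),\qquad Q_*=V+\kappa^2s^2. \tag{3.5}$$

*The mean squared error of $\hat Y_*$ exceeds the kriging variance by $(1-\kappa)^2s^2$.*

**Proof.** By (2.4), $\eta\hat\beta+\kappa R$ is conditionally unbiased exactly when $c=\kappa(1-\kappa)s^2$. The larger root gives the larger variance, and hence the smaller error. The last assertion holds because $Y-\hat Y_0$ is uncorrelated with $R$. ∎

As an example, take a stationary first order autoregression with unit variance, unknown constant mean and correlation $\rho\in(0,1)$. We predict the value that follows $n$ consecutive observations. Here $\eta=1$, $\lambda=1-\rho$, $S=\rho^2$ and $M=1+(n-1)(1-\rho)/(1+\rho)$. Condition (2.5) becomes

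$$n\ge(1+2/\rho)^2 .$$

For $\rho=1/2$, a calibrated forecast exists with 25 observations and does not exist with 24.

## 4. THE SHARPEST CALIBRATED FORECAST

Assume (2.3), and write $F_*=N(\hat Y_*,\Sigma_*)$. Inequality (3.1) compares only second moments. The next theorem compares entire distributions, and does so for almost every data set.

**Theorem 4.1.** *If $F$ is any calibrated forecast, then almost surely*

$$F=G*N(0,\Sigma_*)$$

*for some probability measure $G$ on $\mathbb R^m$.*

**Proof.** Let $\mu$ be the conditional law of $X$ given $F$ when $\beta=0$, and put

$$\Lambda(u)=\log\int e^{u^Tx}\mu(dx).$$

Since $E_0e^{t|X|^2}<\infty$ for $t<1/2$, almost surely $\int e^{t|x|^2}\mu(dx)<\infty$ for all such $t$. The inequality $u^Tx\le t|x|^2+|u|^2/(4t)$ then gives

$$\Lambda(u)\le\tfrac12|u|^2+o(|u|^2)\qquad\text{as }|u|\to\infty. \tag{4.1}$$

Put $f(\beta)=\Lambda(\xi\beta)$. By Bayes' formula, the conditional law of $X$ given $F$ at parameter $\beta$ is

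$$\mu_\beta(dx)=\exp\{\beta^T\xi^Tx-f(\beta)\}\,\mu(dx).$$

Let $\nu_\beta$ be the law of $\lambda\beta+Ax$ when $x\sim\mu_\beta$. By (2.2), calibration says that $F=\nu_\beta*N(0,K_0)$. This holds almost surely for all rational $\beta$ at once, and then for all $\beta$ by continuity. Dividing characteristic functions shows that $\nu_\beta=\nu$ does not depend on $\beta$. Fix a realization for which this and (4.1) hold.

Let $k$ be the cumulant generating function of $\nu$. Computing it from $\mu_\beta$, and using (4.1) and (2.6), we obtain

$$\begin{aligned}f(\beta)+k(\theta)&=\theta^T\lambda\beta+\Lambda(\xi\beta+A^T\theta)\\&\le\tfrac12\{\beta^TM\beta+2\theta^T\eta\beta+\theta^TS\theta\}+o(|\beta|^2+|\theta|^2).\end{aligned} \tag{4.2}$$

Let $\mathcal D$ be the set of nonnegative definite $D$ for which $N(0,D)$ is a convolution factor of $\nu$. Membership means that the characteristic function of $\nu$, multiplied by $e^{u^TDu/2}$, is a characteristic function. So $\mathcal D$ is closed, by Lévy's continuity theorem.

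We show by induction that $S-Q_j\in\mathcal D$. This is trivial for $j=0$. If it holds for $j$, Jensen's inequality applied to the other factor of $\nu$ gives

$$k(\theta)\ge\tfrac12\theta^T(S-Q_j)\theta-O(|\theta|).$$

Insert this in (4.2), and let $\theta$ be a minimizer in (3.3) for $b=\beta$. The minimizer can be chosen linear in $\beta$, so

$$f(\beta)\le\tfrac12\beta^TH_j\beta+o(|\beta|^2).$$

For $\delta>0$ put $H=H_j+\delta I$. By the last bound, $\exp\{f(\beta)-\beta^TH\beta/2\}$ is integrable. Draw $\beta$ from the probability density proportional to it, and then draw $x$ from $\mu_\beta$. The vector $\lambda\beta+Ax$ has law $\nu$, since it has this law conditionally on each $\beta$.

On the other hand, the joint law of $(\beta,x)$ is proportional to

$$\exp\{\beta^T\xi^Tx-\tfrac12\beta^TH\beta\}\,d\beta\,\mu(dx).$$

Hence $\beta-H^{-1}\xi^Tx$ is $N(0,H^{-1})$ and is independent of $x$. It follows that $\lambda H^{-1}\lambda^T\in\mathcal D$. As $\delta\downarrow0$, (3.4) gives

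$$\theta^T\lambda H^{-1}\lambda^T\theta=\sup_b\{2\theta^T\lambda b-b^THb\}\ \uparrow\ \theta^T(S-Q_{j+1})\theta .$$

Thus $S-Q_{j+1}\in\mathcal D$, which completes the induction.

Letting $j\to\infty$ gives $S-Q_*\in\mathcal D$. Since $F=\nu*N(0,K_0)$ and $K_0+S-Q_*=\Sigma_*$, the theorem follows. ∎

A measurable loss $\mathcal S(F,y)$ is a *proper scoring rule* if, for each $F$, the function $F'\mapsto\int\mathcal S(F',y)F(dy)$ is minimized at $F'=F$. It is *strictly proper* if the minimizer is unique.

**Corollary 4.2.** *Let $F$ be a calibrated forecast.*

*(a) For every $\beta$ and every proper scoring rule for which both expectations are finite,*

$$E_\beta\,\mathcal S(F_*,Y)\le E_\beta\,\mathcal S(F,Y).$$

*If the rule is strictly proper and $\operatorname{Cov}R$ is nonsingular, equality at one $\beta$ forces $F=F_*$ almost surely.*

*(b) Almost surely, $F(y+C)\le F_*(\hat Y_*+C)$ for every $y$ and every closed convex set $C=-C$.*

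**Proof.** The map $G\mapsto G*N(0,\Sigma_*)$ is continuous and one-to-one on a Polish space. So $G$ in Theorem 4.1 is a Borel function of $F$. Fix $\beta$. Given $F$, draw $U$ from $G$, and put $Y'=U+e$, where $e\sim N(0,\Sigma_*)$ is independent of $(F,U)$.

Then $(F,Y')$ has the law of $(F,Y)$. In particular $Y'\sim N(\eta\beta,K_{YY})$, and division of characteristic functions gives $U\sim N(\eta\beta,Q_*)$. Thus $(U,Y')$ has the law of $(\hat Y_*,Y)$. Given $(F,U)$, the law of $Y'$ is $N(U,\Sigma_*)$, so

$$E[\mathcal S(F,Y')\mid F,U]\ge E[\mathcal S(N(U,\Sigma_*),Y')\mid F,U].$$

Taking expectations proves the inequality in (a). For a strictly proper rule, equality makes $F$ normal with covariance $\Sigma_*$. Its mean then attains equality in (3.1), and Theorem 3.1 identifies that mean as $\hat Y_*$.

Anderson's (1955) inequality says that a centered normal law gives no translate of $C$ more mass than $C$ itself. Averaging over $G$ proves (b). ∎

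For $m=1$, part (b) says that no calibrated forecast produces a shorter prediction interval than $F_*$, at any level, except on a null set of data. Calibration is preserved by invertible measurable transformations of $Y$. Hence the image of $F_*$ under the coordinatewise exponential is the best calibrated forecast, in the sense of (a), for the log-Gaussian process.

## 5. A THRESHOLD FOR MONOTONE TRANSFORMATIONS

From now on $m=1$. Conditional unbiasedness for a single function of $Y$ is a much weaker requirement than calibration of a whole distribution. Nevertheless the threshold is the same.

**Theorem 5.1.** *Let $\phi$ be monotone and not constant, and suppose that $W=\phi(Y)$ has finite moments of all orders for every $\beta$. Then $W$ has a conditionally unbiased predictor if and only if $4c\le s^2$.*

**Proof.** If $4c\le s^2$, then $\int\phi\,dF_*$ is such a predictor.

Suppose that $4c>s^2$, which means that $(\eta+\lambda)M^{-1}(\eta+\lambda)^T>|a|^2$. Let $b$ be the positive multiple of $M^{-1}(\eta+\lambda)^T$ for which $e=\xi b$ is a unit vector. Then $(\eta+\lambda)b>|a|$. Since $\lambda b=\eta b-a^Te$, this gives

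$$\eta b>\omega\ge0,\qquad\text{where }\omega=\tfrac12(|a|+a^Te). \tag{5.1}$$

A subscript $t$ will refer to the parameter $\beta=tb$.

We may take $\phi$ nondecreasing. Suppose that $q$ is conditionally unbiased. As $Y$ has full support, $E_0q=E_0W<\sup\phi$. Choose $y_0$ with $d_0=\phi(y_0)-E_0q>0$. The event $D=\{q\le E_0q\}$ has positive probability. Put

$$L=(\phi(y_0)-W)_+,\qquad \alpha(t)={\Pr}_t(Y\le y_0\mid D).$$

The variable $L$ vanishes unless $Y\le y_0$, and $E_t[W\mid D]=E_t[q\mid D]\le E_0q$. So for every $r>1$, Hölder's inequality gives

$$d_0\le E_t[L\mid D]\le\{E_tL^r/{\Pr}_t(D)\}^{1/r}\,\alpha(t)^{1-1/r}.$$

For $t\ge0$ we have $E_tL^r\le E_0L^r<\infty$, because $L$ is nonincreasing in $Y$ and $\eta b>0$. The Cauchy–Schwarz inequality gives $\Pr_t(D)\ge\Pr_0(D)^2e^{-t^2}$. Therefore

$$\liminf_{t\to\infty}t^{-2}\log\alpha(t)\ge-1/(r-1).$$

Since $r$ is arbitrary, $\log\alpha(t)=o(t^2)$. This contradicts Lemma 5.2 below. ∎

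**Lemma 5.2.** *Assume (5.1). Let $D$ be any event of positive probability determined by $X$ and the auxiliary variable, and let $y_0\in\mathbb R$. Then $\log\Pr_t(Y\le y_0\mid D)$ is not $o(t^2)$ as $t\to\infty$.*

**Proof.** Suppose the contrary, and again denote the conditional probability by $\alpha(t)$. Put $D'=D\cap\{Y\le y_0\}$ and

$$J(t)=-\log{\Pr}_t(D'),\qquad u=-E_t[X-te\mid D'],\qquad v=-E_t[\varepsilon\mid D'].$$

Differentiating the joint density of $(X,Y)$ in $t$ gives

$$J'(t)=e^Tu+(\lambda b)\,v/K_0 . \tag{5.2}$$

By Jensen's inequality,

$$\exp(|u|^2)\le E_t[\exp\{-u^T(X-te)\}\mid D']\le\exp(|u|^2/2+J),$$

so $|u|^2\le2J$. Because $\varepsilon$ is independent of $D$, the same argument conditional on $D$ gives $v^2\le-2K_0\log\alpha(t)$. Thus $v=o(t)$.

On $D'$ we have $t\eta b+a^T(X-te)+\varepsilon=Y\le y_0$. Taking conditional expectations,

$$a^Tu\ge t\eta b-o(t).$$

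It follows that $a\ne0$ and that $J(t)\ge Ct^2$ for some $C>0$ and all large $t$.

The eigenvalues of $(ea^T+ae^T)/2$ are at most $\omega$, so $(e^Tu)(a^Tu)\le\omega|u|^2\le2\omega J$. Combining these bounds with (5.2) yields

$$\frac{J'(t)}{J(t)}\le\frac{2\omega/(\eta b)+o(1)}{t}.$$

Since $\omega<\eta b$, integration gives $J(t)=o(t^2)$, a contradiction. ∎

## 6. A RESULT FOR LOG-GAUSSIAN PROCESSES

Let $W=e^Y$. By Theorem 5.1 we must assume $4c\le s^2$. We also assume $s>0$, so that $\kappa$ is given by (3.5). The mean of $W$ under the best forecast is

$$q_*=\exp\{\eta\hat\beta+\kappa R+\Sigma_*/2\}.$$

Corollary 4.2 compares $q_*$ with the means of other calibrated forecasts. We now compare it with all conditionally unbiased predictors.

**Theorem 6.1.** *Let $m=1$, $s>0$ and $4c\le s^2$.*

*(a) Suppose that $\kappa\le1$, or that $\kappa=\ell/(\ell-1)$ for an integer $\ell\ge2$. Then every conditionally unbiased predictor $q$ of $W$ satisfies*

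$$E_\beta(W-q_*)^2\le E_\beta(W-q)^2\qquad\text{for all }\beta .$$

*Equality at one $\beta$ forces $q=q_*$ almost surely.*

*(b) For every other value of $\kappa$, some conditionally unbiased predictor has strictly smaller mean squared error than $q_*$ at every $\beta$. It needs no randomization if $n\ge p+2$.*

**Proof.** Put $\bar W_\beta=E_\beta W=\exp(\eta\beta+K_{YY}/2)$. If $q$ is conditionally unbiased, then $q>0$ and

$$E_\beta(W-q)^2=E_\beta W^2-E_\beta q^2 .$$

Also $E_\beta(q_*/\bar W_\beta)^2=e^{Q_*}$. The problem is thus to maximize the second moment of $q$. Write $E^\theta$ for expectation when $X\sim N(\theta,I)$. Weighting by $W/\bar W_\beta$ moves the mean of $X$ from $\xi\beta$ to $\xi\beta+a$.

*Part (a).* For $j\ge1$ define

$$b(j)=\sup_\beta\ j^{-1}\log E_\beta(q/\bar W_\beta)^j .$$

Jensen's inequality gives $0\le b(j)\le(j-1)K_{YY}/2$. For $j>1$, conditional unbiasedness gives

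$$E_\beta(q/\bar W_\beta)^j=E^{\xi\beta+a}(q/\bar W_\beta)^{j-1}. \tag{6.1}$$

For $k,h>0$, Hölder's inequality applied to the likelihood ratio gives

$$\frac1k\log E^\theta q^k\le\frac1{k+h}\log E^{\theta'}q^{k+h}+\frac{|\theta-\theta'|^2}{2h}. \tag{6.2}$$

This is the Gaussian case of the Harnack inequality of Wang (1997).

Define $w_h$ by $w_h^TX=\eta\hat\beta+R/h$. The coefficient vector of $R$ is the component of $a$ orthogonal to the range of $\xi$. Hence $a-hw_h=\xi\delta$ for some $\delta$. Since $w_h^T\xi=\eta$, we have $\eta\delta=a^Tw_h-h|w_h|^2$.

Apply (6.2) in (6.1), with $k=j-1$, $\theta=\xi\beta+a$ and $\theta'=\xi(\beta+\delta)$. Then $\theta-\theta'=hw_h$ and $\bar W_{\beta+\delta}=\bar W_\beta e^{\eta\delta}$. For $j>1$ with $j+h-1\ge1$, we obtain

$$\log E_\beta(q/\bar W_\beta)^j\le(j-1)\{b(j+h-1)+e_h\}, \tag{6.3}$$

where, by (2.4),

$$e_h=a^Tw_h-\tfrac12h|w_h|^2=\tfrac12\{(2-h)V+s^2/h-2c\}.$$

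For $h<2$ put $u_h=2e_h/(2-h)$ and $\Delta(j)=b(j)-(j-1)u_h/2$. Taking the supremum over $\beta$ in (6.3) gives

$$\Delta(j)\le(1-1/j)\,\Delta(j+h-1). \tag{6.4}$$

From $c=\kappa(1-\kappa)s^2$ we find that $e_h=(2-h)Q_*/2$ at $h=1/\kappa$. So $u_{1/\kappa}=Q_*$ if $\kappa>1/2$. If $\kappa=1/2$, then $u_h=V+s^2/(2h)$, which tends to $Q_*$ as $h\uparrow2$.

Suppose first that $\kappa\le1$. For $1\le h<2$ and $j>1$, iterate (6.4) $N$ times, with $j_i=j+i(h-1)$:

$$\Delta(j)\le\Delta(j_N)\prod_{i=0}^{N-1}(1-1/j_i).$$

The first factor is $O(N)$. The product is at most $\exp(-\sum1/j_i)$, which is $o(1/N)$ because $h-1<1$. Hence $\Delta(j)\le0$. Taking $h=1/\kappa$, or letting $h\uparrow2$ if $\kappa=1/2$, we get

$$b(j)\le(j-1)Q_*/2 \tag{6.5}$$

for all $j\ge1$.

Suppose next that $\kappa=\ell/(\ell-1)$, and take $h=1/\kappa=1-1/\ell$. Since $\Delta(1)=0$, induction using (6.4) gives (6.5) for $j=1+i/\ell$, $i=0,1,2,\dots$.

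In both cases (6.5) holds at $j=2$, which is the asserted inequality. It also holds at $j=1+1/\kappa$. So for $j=2$ and $h=1/\kappa$, the right side of (6.3) is at most $Q_*$. If $q$ has the same risk as $q_*$ at some $\beta$, equality must therefore hold in Hölder's inequality. This makes $q$ proportional to $\exp(w_h^TX)$, and unbiasedness gives $q=q_*$.

*Part (b).* Now $\kappa>1$. Put $d=-c=\kappa(\kappa-1)s^2$ and $v_*=\kappa^2s^2$. Then $v_*/d=\kappa/(\kappa-1)$ exceeds one and is not an integer.

Let $f(u,r)$ be a probability density whose second marginal is $N(0,s^2)$. Using the auxiliary variable, generate $U$ from $R$ so that $(U,R)$ has density $f$. Put

$$q=\exp\{\eta\hat\beta+U+(K_{YY}-V)/2\}.$$

Let $T\sim N(\eta\beta+V,V)$ be independent of $(U,R)$. By (2.4), for bounded $\chi$,

$$E_\beta[q\,\chi(\eta\hat\beta+U)]=\bar W_\beta\,E[e^U\chi(T+U)],$$

$$E_\beta[W\chi(\eta\hat\beta+U)]=\bar W_\beta\,E[e^{R-s^2/2}\chi(T+U+d)].$$

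Thus $q$ is conditionally unbiased provided that

$$\int e^{r-s^2/2}f(u-d,r)\,dr=e^u\int f(u,r)\,dr\qquad\text{for all }u. \tag{6.6}$$

Moreover $E_\beta(q/\bar W_\beta)^2=e^VEe^{2U}$. It suffices to satisfy (6.6) with $Ee^{2U}>e^{v_*}$.

Take $v$ slightly less than $v_*$, and define $\tau>0$ by $\tau^2=s^2-(v-d)^2/v$. The right side vanishes at $v_*$ and has negative derivative there, so $v_*-v=O(\tau^2)$. Let $\rho$, $\varphi$ and $\psi$ be the densities of $N(-v/2,v)$, $N(0,1)$ and $N(\tau/4,1/2)$. With $z=\{r-(1-d/v)(u+v/2)\}/\tau$, put

$$f_0(u,r)=\rho(u)\varphi(z)/\tau,\qquad f_1(u,r)=\rho(u)\psi(z)/\tau .$$

The density $f_0$ is bivariate normal, with second marginal $N(0,s^2)$ and covariance $v-d$. Also $\int e^{\tau z}\psi(z)\,dz=e^{\tau^2/2}=\int e^{\tau z}\varphi(z)\,dz$. Consequently, for $i=0,1$,

$$\int f_i(u,r)\,dr=\rho(u),\qquad \int e^{r-s^2/2}f_i(u-d,r)\,dr=e^u\rho(u). \tag{6.7}$$

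Take $g$ from Lemma 6.2 below. Since $\psi$ and $|\psi'|$ are bounded by a constant multiple of $\varphi$, the bounds in the lemma give

$$|\partial_u(gf_1)|\le Cf_0/\tau,$$

with $C$ independent of $v$ near $v_*$. Hence

$$f=f_0-(\tau/C)\,\partial_u(gf_1)$$

is a probability density with second marginal $N(0,s^2)$. By (6.7) and (6.8), it satisfies (6.6). Integration by parts gives

$$Ee^{2U}=e^v+\frac{2\tau}{C}\int e^{2u}g(u)\rho(u)\,du .$$

The second term is at least a positive constant times $\tau$, whereas $e^v=e^{v_*}-O(\tau^2)$. So $Ee^{2U}>e^{v_*}$ when $v$ is close enough to $v_*$.

If $n\ge p+2$, some nonzero linear function of $X$ has mean zero for all $\beta$ and is independent of $(\hat\beta,R)$. It is then independent of $(\hat\beta,R,Y)$, and it can serve as the auxiliary variable. ∎

The perturbation just used is nearly periodic in $\log q$. It is modeled on Heyde's (1963) proof that the lognormal law is not determined by its moments.

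**Lemma 6.2.** *Let $d>0$, and suppose that $v_*/d$ exceeds one and is not an integer. For each $v$ near $v_*$ there is a smooth real function $g$ such that, with $\rho$ the density of $N(-v/2,v)$,*

$$\frac{d}{du}\{e^u\rho(u)g(u-d)\}=e^u\frac{d}{du}\{\rho(u)g(u)\}. \tag{6.8}$$

*Uniformly for such $v$, the functions $g(u)$, $ug(u)$ and $g'(u)$ are bounded, and $\int e^{2u}g\rho\,du$ is bounded below by a positive constant.*

**Proof.** Put $\gamma=v/d>1$ and

$$g_0(u)=\int_0^\pi(\sin x)^{\gamma-1}\exp\{ix(1+2u/d)+2vx^2/d^2\}\,dx .$$

Clearly $g_0$ and $g_0'$ are bounded. One integration by parts in $x$ shows that $ug_0(u)$ is bounded too. All these bounds are uniform for $v$ near $v_*$.

For real $k$, let $\hat g(k)=\int g_0(u+kv)\rho(u)\,du$. The normal characteristic function and a classical beta integral (Olver et al., 2010, §5.12) give

$$\hat g(k)=\int_0^\pi(\sin x)^{\gamma-1}e^{ix(1-\gamma+2\gamma k)}\,dx=\frac{\pi\,\Gamma(\gamma)\,e^{i\pi(1-\gamma+2\gamma k)/2}}{2^{\gamma-1}\,\Gamma(1+\gamma k)\,\Gamma(\gamma-\gamma k)} .$$

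The functional equation of the gamma function yields

$$k\,\hat g(k)=(k-1)\,\hat g(k-1/\gamma). \tag{6.9}$$

Now put $g_0$ for $g$ in (6.8), multiply each side by $e^{(k-1)u}$, and integrate by parts. Since $e^{ku}\rho(u)=e^{k(k-1)v/2}\rho(u-kv)$, the two sides become

$$-(k-1)e^{k(k-1)v/2}\,\hat g(k-1/\gamma)\qquad\text{and}\qquad -k\,e^{k(k-1)v/2}\,\hat g(k).$$

These agree for all real $k$, by (6.9). Uniqueness of the two-sided Laplace transform shows that $g_0$ satisfies (6.8).

Finally, $\int e^{2u}g_0\rho\,du=e^v\hat g(2)$. This is a nonzero multiple of $1/\Gamma(-\gamma)$, and it is bounded away from zero for $v$ near $v_*$ because $v_*/d$ is not an integer. Take $g$ to be the real part of $g_0\,|\hat g(2)|/\hat g(2)$. ∎

**Remark:** The nonexistence results do not come from demanding validity at remote values of $\beta$. For bounded $\chi$ with compact support, $E_\beta[(W-q)\chi(q)]$ is real analytic in $\beta$. Hence conditional unbiasedness on a nonempty open set of parameters implies it for all $\beta$. The same argument applies to calibration.

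**Remark:** Suppose that the covariance is known only up to a factor $\sigma^2$. In the setting of Corollary 3.3, $\hat Y_*$ does not involve $\sigma^2$, so it remains the best conditionally unbiased predictor of $Y$. No forecast, however, is calibrated for all $(\beta,\sigma^2)$. By Theorem 4.1 it would have normal factors of arbitrarily large variance.
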